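# Piggyback-AllReduce: The Optimal Bandwidth of Straggler-Resilient Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider synchronous gradient descent on $N$ workers, each of which processes a fraction $r<1$ of the data. Any $S$ workers may straggle, and all the others must obtain the exact gradient. Ring-AllReduce (RAR) moves about two gradient vectors per worker but tolerates no straggler. Gradient Coding (GC) tolerates stragglers at the least possible load $r=(S+1)/N$ but congests a master. CodedReduce (CR) is a compromise between the two. We determine the optimal tradeoff over all topologies, data placements and codes. When $1/r$ is an integer and $r\ge (S+1)/N$, the optimal communication per worker of a linear scheme is exactly
$$\frac{N-1}{N-S-1}\left(1+\frac{1/r-2}{N-S}\right)$$
gradient vectors, and nonlinear interactive schemes can save at most a fraction $2/(N-S)$ of this. For all other feasible loads, with $N\ge 2(S+1)$, we determine the optimum within a factor $1+O(\log N/N)$. In particular, if the data are replicated $\rho$ times and $S=o(N)$, the optimum is $1+1/\rho+o(1)$ for every $S\le\rho-1$. The same replicas can therefore mask stragglers and reduce bandwidth, which is impossible in master-worker gradient coding. Our scheme, Piggyback-AllReduce (PAR), never identifies the stragglers. A variant approaches the same bandwidth with a number of neighbors per worker that does not grow with $N$.

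## I. Introduction

In data-parallel training, every iteration ends by adding up the workers' partial gradients and making the result known to all of them. This step is limited by the bandwidth of the busiest node and by the speed of the slowest workers.

Each limit has a standard remedy. Ring-AllReduce [2] spreads the traffic evenly, so that a worker sends and receives fewer than two gradient vectors however large the cluster is. It needs every worker to respond. Gradient Coding [3] stores each data point at $S+1$ workers, so that a master can ignore any $S$ of them. The master must then receive order $N$ vectors.

Reisizadeh, Prakash, Pedarsani and Avestimehr [1] asked whether both benefits can be had together. Their scheme, CodedReduce, applies GC recursively on a tree, and they proved that its computation load is optimal for that tree. It does not match either benchmark, however. A parent receives one full vector from each child, the replication grows exponentially with the depth, and a few stragglers near the root can stop the computation.

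Other work has found exact tradeoffs for fixed topologies with one receiver. Ye and Abbe [4] showed that a linear master-worker code with replication $\rho$ can tolerate $S$ stragglers and shorten each message by a factor $m$ if and only if $\rho\ge S+m$. A replica spent on stragglers is thus lost for bandwidth. This tradeoff has been extended to heterogeneous placements [5] and to a layer of relays [6].

A separate literature studies AllReduce with one private input per node. Zhou and Sun [7] allow general codes and give a cut-set bound, which on the complete network is a factor of about two away from RAR. Ballan and Cohen [8] and Yang [9] derive bandwidth-optimal schedules from tree packings, and [9] also examines coding across slices. The schedules of [10], [11] lessen the effect of a late worker or a slow link, but they still need every worker's input. None of these results treats replicated data with missing workers, so they leave the following question open.

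> *For a given computation load and number of stragglers, what is the least bandwidth with which any scheme, on any topology, can deliver the exact gradient to the workers?*

We answer it with a new code and a new converse. For $S=o(N)$ the answer is $1+1/\rho+o(1)$ vectors per worker, whenever $\rho\ge S+1$. So one can have the straggler tolerance and the computation load of GC with less bandwidth than RAR.

The code rests on one observation. An AllReduce has a reduce phase and a gather phase, and protecting the reduce phase by itself requires many spare symbols. We instead pipeline the gradient and add the reduce symbols of one batch onto the gather symbols of earlier batches. A single reserve of $S$ spare messages then protects both phases. Adding symbols of one code instance onto those of another is known as piggybacking in distributed storage [12], and we borrow the name.

The converse must handle many rounds of interaction among nodes whose inputs overlap arbitrarily. Cut-set bounds give only one vector per worker here. We compare the information that a message carries across three nested cuts, the middle one chosen at random. This shows that the cost of collecting the data and the cost of distributing the sum add up, apart from at most four vectors in the whole network. The case without replication is included, but our contribution is the case with replication.

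## II. Problem Setup and Background

### A. Problem Setting

The data set $\mathcal D$ has $d$ points. At the current model, point $x$ has gradient $\mathbf g_x\in\mathbb F^p$, and the goal is to compute
$$\mathbf g=\sum_{x\in\mathcal D}\mathbf g_x .$$
The field $\mathbb F$ is either $\mathbb R$ or finite. Fixed-point gradients can be embedded in a large prime field.

The workers are indexed by $[N]=\{1,\dots,N\}$. Worker $a$ knows $\mathbf g_x$ for the points $x$ of a set $\mathcal D_a$ with $|\mathcal D_a|\le rd$. We call $r<1$ the *computation load* and $\rho=rN$ the *replication*. We write $n=N-S$.

A *scheme* consists of a placement $(\mathcal D_a)$, a schedule, and encoding and decoding functions. The schedule is a finite list of point-to-point transmissions, each with a prescribed sender, receiver and number of symbols. The topology and the number of rounds are unrestricted. Each message is a function of the sender's gradients and of the messages it received earlier.

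The scheme *tolerates $S$ stragglers* if the following holds for every set $F$ of $S$ workers: when all transmissions from and to $F$ are deleted, the other $n$ workers recover $\mathbf g$, for all values of the gradients. We allow the encoding and decoding functions to depend on $F$, which only strengthens our lower bounds. Every point must have at least $S+1$ holders, so $r\ge(S+1)/N$ is necessary.

The *communication load* $C$ is the largest number of symbols that any node is scheduled to send, or to receive, divided by $p$. For finite $\mathbb F$, let $C^*(r,S)$ be the infimum of $C$ over all schemes and all $d$ and $p$. For any $\mathbb F$, let $C^*_{\rm lin}(r,S)$ be the same infimum over schemes whose functions are linear.

Our scheme has a stronger property. Call a scheme *oblivious* if it runs in rounds, every message is a fixed linear function of the gradients, and a worker can finish a round after hearing from any $n-1$ other workers. The $S$ workers that are ignored may differ from receiver to receiver and from round to round.

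### B. Ring-AllReduce

RAR partitions the data, so $r=1/N$. In the reduce phase each worker obtains a different $1/N$ fraction of the coordinates of $\mathbf g$. In the gather phase the workers exchange these pieces. Each phase costs $1-1/N$ vectors per worker, so $C=2-2/N$.

### C. Gradient Coding and CodedReduce

We use gradient codes in the following form. A *gradient code of rank $k$* consists of

- linear combinations $\mathbf f_1,\dots,\mathbf f_k$ of the $\mathbf g_x$, such that $\mathbf g$ is a fixed linear combination of the $\mathbf f_i$; and
- nonzero vectors $v_1,\dots,v_N\in\mathbb F^k$, any $n$ of which span $\mathbb F^k$, such that $\mathbf z_a=\sum_i v_{a,i}\mathbf f_i$ involves only points of $\mathcal D_a$.

Necessarily $k\le n$. In GC, worker $a$ sends $\mathbf z_a$ to the master.

**Example 1 (Fractional repetition [3]).** Suppose $k(S+1)\le N$. Split the workers into $k$ groups of size at least $S+1$, and split the data into $k$ equal parts. Group $i$ holds part $i$, whose gradient is $\mathbf f_i$. For $a$ in group $i$, let $v_a$ be the $i$th unit vector. This code has rank $k$ and load $r=1/k$.

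CR [1] uses a tree with $L$ layers and $\Delta$ children per parent. Each parent runs GC on its children and may ignore $s$ of them.

There is also a direct way to combine the known tools, which we call the *two-phase scheme*. Encode $\mathbf g$ into $N$ shares with an $(N,n)$ MDS code. Each worker acts as the master for its own share, using the code of [4], and then sends that share to everyone. The load is
$$\frac{N-1}{n}\left(1+\frac1{\rho-S}\right).$$
Only the $\rho-S$ replicas not spent on stragglers reduce it.

**Remark 1.** Informally, PAR replaces $\rho-S$ by $\rho$, and no scheme does better. Table I summarizes the comparison.

**Table I.** Loads as $N\to\infty$ with $S,\rho,s$ and $\Delta>s+1$ fixed.

| Scheme | Stragglers | Replication | Communication load |
|---|---|---|---|
| RAR | none | $1$ | $2$ |
| GC | any $S$ | $S+1$ | $N$ |
| CR | $s$ per parent | $\Theta((s+1)^L)$ | at least $\Delta$ |
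| Two-phase | any $S$ | $\rho\ge S+1$ | $1+1/(\rho-S)$ |
| PAR | any $S$ | $\rho\ge S+1$ | $1+1/\rho$ |
| Lower bound | even with none | $\rho$ | $1+1/\rho$ |

## III. Proposed Piggyback-AllReduce Scheme

### A. Description of PAR Scheme

PAR is built from any gradient code of rank $k\ge2$. Its parameters are a cell length $m$, a family $\Pi$ of *delay maps* $\pi:[N]\to[D]$, and a message length $\ell$. We use two settings.

| Version | $m$ | $\Pi$ | $D$ | $\ell$ |
|---|---|---|---|---|
| Light | $n-k+1$ | the constant map $\pi\equiv1$ | $1$ | $1$ |
| Full | $n$ | all permutations of $[N]$ | $N$ | $N!\,(n+k-2)/(n-1)$ |

In both, $\ell$ is an integer and
$$(n-1)\ell=|\Pi|\,(m+k-2).\tag{1}$$

**PAR.Allocate.**

1. Place the data as the gradient code prescribes, so that worker $a$ can compute $\mathbf z_a$.
2. Take $p=Q|\Pi|m$, where $Q$ is the number of *batches*. Split the coordinates into *cells* of length $m$, indexed by $(t,\pi)\in[Q]\times\Pi$. Write $\mathbf w[t,\pi]\in\mathbb F^m$ for a cell of a vector $\mathbf w$, and set it to zero when $t\notin[Q]$.
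3. Fix $u_1,\dots,u_N\in\mathbb F^m$, any $m$ of which are linearly independent. We call $u_b^\top\mathbf w[t,\pi]$ worker $b$'s *share* of that cell.

**PAR.Execute.** There are $Q+D$ rounds. In round $t$, worker $b$ decodes a *target* $\xi_{b,t}\in(\mathbb F^k\oplus\mathbb F^m)^{\Pi}$. Its component at $\pi$ is
$$\Big(\ \underbrace{\big(u_b^\top\mathbf f_i[t,\pi]\big)_{i\in[k]}}_{\text{reduce part}}\ ,\ \ \underbrace{\mathbf g[t-\pi(b),\pi]}_{\text{gather part}}\ \Big).\tag{2}$$
The reduce part gives $b$ its share of $\mathbf g[t,\pi]$. The whole cell follows $\pi(b)$ rounds later.

A worker $a$ that has finished the earlier rounds already knows some linear functions of $\xi_{b,t}$:

- the inner product of $v_a$ with the reduce part, which equals $u_b^\top\mathbf z_a[t,\pi]$;
- the inner product of $u_a$ with the gather part, which is its own share;
- the entire gather part, if $\pi(a)<\pi(b)$.

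It can therefore evaluate $e^\top\xi_{b,t}$ for every $e$ in the space
$$E_{ab}=\bigoplus_{\pi\in\Pi}\big(\langle v_a\rangle\oplus U^\pi_{ab}\big),\qquad U^\pi_{ab}=\begin{cases}\mathbb F^m&\text{if }\pi(a)<\pi(b),\\ \langle u_a\rangle&\text{otherwise.}\end{cases}\tag{3}$$
This includes the case $a=b$.

For each pair $a\ne b$ we fix $\ell$ generic vectors of $E_{ab}$. In round $t$, worker $a$ sends $b$ their inner products with $\xi_{b,t}$. Worker $b$ waits for any $n-1$ such messages and solves a linear system for $\xi_{b,t}$. Pseudo-code is given in Appendix A.

### B. An Example for PAR

**Example 2.** Take $\mathbb F=\mathbb R$, $N=4$, $S=1$ and $k=2$. Workers 1 and 2 compute $\mathbf f_1$, workers 3 and 4 compute $\mathbf f_2$, and $\mathbf g=\mathbf f_1+\mathbf f_2$. The light version has $m=2$, and we take $u_a=(1,a)^\top$. In round $t$, worker $a$ sends worker $b$ the single number
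$$u_b^\top\mathbf z_a[t]+u_a^\top\mathbf g[t-1].$$

Worker 1 knows $u_1^\top\mathbf f_1[t]$ and $u_1^\top\mathbf g[t-1]$. It lacks two numbers: $\omega=u_1^\top\mathbf f_2[t]$, and the second coordinate $\delta$ of $\mathbf g[t-1]$. After it subtracts what it knows, the messages from workers 2, 3 and 4 become
$$\delta,\qquad \omega+2\delta,\qquad \omega+3\delta .$$
Any two of these determine $\omega$ and $\delta$. The other workers decode in the same way.

Each worker sends three numbers for every two coordinates, so $C\to3/2$ as $Q\to\infty$. This equals the load of RAR on four workers, although every worker may ignore one message in every round.

### C. Theoretical Guarantees of PAR

**Communication Load.** The first theorem shows that the cost of PAR is governed by the rank of the gradient code. Define
$$\Psi(\kappa)=\frac{N-1}{n-1}\left(1+\frac{\kappa-2}{n}\right).$$

**Theorem 1.** *For every gradient code of rank $k\ge2$, the coefficients of PAR can be chosen, over an extension of $\mathbb F$ if $\mathbb F$ is small, so that PAR is oblivious and tolerates $S$ stragglers. The communication loads of its two versions are*
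$$C_{\rm full}=\Psi(k)\left(1+\frac NQ\right),\qquad C_{\rm light}=\frac{N-1}{n-k+1}\left(1+\frac1Q\right).$$

The proof is in Appendix B.

**A Converse for Every Placement.** The next theorem concerns any $n$ nodes that must all recover $\mathbf g$. A *packing* is a choice of weights $y_x\ge0$ such that $\sum_{x\in\mathcal D_a}y_x\le1$ for every node $a$, and $y_x=0$ whenever all $n$ nodes hold $x$.

**Theorem 2.** *Suppose that no node holds all the data. Let $y$ be a packing, and put $\tau=\sum_xy_x$. Let $T$ be the total number of symbols in a schedule after which every node knows $\mathbf g$.*

*(a) If $\mathbb F$ is finite and the encoding functions are arbitrary, then $T\ge(n+\tau-4)p$. If they are randomized and the scheme fails with probability at most $\varepsilon$, then $T\ge(n+\tau)\big((1-\varepsilon)p-1\big)-4p$.*

*(b) If the scheme is linear, over any field, then $T\ge(n+\tau-2)p$.*

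The proof is in Appendix C.

**Remark 2.** Part (a) is tight within three vectors for every placement. By linear programming duality, the largest possible $\tau$ is the fractional cover number $\tau^*$. This is the least $\sum_a\lambda_a$ over weights $\lambda_a\ge0$ that give the holders of each point total weight at least one.

To approach the bound, take $p$ with all $\lambda_ap$ integral, and extend the field if necessary. Give node $a$ exactly $\lambda_ap$ vectors of $\mathbb F^p$, with all $\tau^*p$ vectors in general position. Expand each $\mathbf g_x$, by a fixed linear rule, in the vectors of its holders. Each node sends to a root the summed coefficient of each of its vectors. The root forms $\mathbf g$ and broadcasts it. The total is at most $(n+\tau^*-1)p$.

**Bandwidth Optimality.** Together, these theorems give our main result. The proof is in Appendix D.

**Theorem 3.** *Let $N\ge2(S+1)$ and $(S+1)/N\le r<1$.*

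*(a) $C^*_{\rm lin}(r,S)\ge\Psi(1/r)$ and $C^*(r,S)\ge\Psi(1/r-2)$.*

*(b) If $\lceil1/r\rceil(S+1)\le N$, then PAR approaches the load $\Psi(\lceil1/r\rceil)$. In all cases it approaches a load of at most $\Psi(1/r+7\log_2N)$.*

*In particular, if $1/r$ is an integer, then*
$$C^*_{\rm lin}(r,S)=\frac{N-1}{N-S-1}\left(1+\frac{1/r-2}{N-S}\right)$$
*and*
$$\left(1-\frac2{N-S}\right)C^*_{\rm lin}(r,S)\le C^*(r,S)\le C^*_{\rm lin}(r,S).$$

**Remark 3.** For $S=0$ and $r=1/N$, the formula gives the load $2-2/N$ of RAR. For $S=o(N)$, the optimum is $1+1/\rho+o(1)$. A limiting load of $1+1/m$ therefore needs replication $\max(S+1,m)$, whereas the two-phase scheme needs $S+m$. For $S=\alpha N$ with fixed $0<\alpha<1/2$, the optimum is $1/(1-\alpha)+o(1)$, and it is reached at the computation load of GC.

**Remark 4.** In the full version, the traffic among any $n$ workers tends to $(n+k-2)p$. When $k=1/r$, Theorem 2(b) with the packing of Appendix D shows that a linear scheme needs this much even if its schedule is designed after the stragglers are revealed. The only cost of not knowing the stragglers is the transmissions scheduled to and from them.

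**Remark 5.** Two distinct targets that agree with a receiver's own knowledge produce different messages from at least $S+1$ senders, because any $n-1$ messages determine the target. Hence the same code corrects $A$ Byzantine workers together with $S-2A$ stragglers, even if a Byzantine worker lies differently to different receivers. This gives a master-less counterpart of DRACO [18].

**Bounded Degree.** PAR sends short messages between all pairs of workers, while in CR each node has few neighbors. Running PAR on a tree of clusters gives both properties.

**Theorem 4.** *Let $\rho\ge S+1$ and $k\ge2$ be integers, and suppose that $M=k\rho$ divides $N$. There is a linear scheme with $r=\rho/N$ in which each worker has fewer than $4M$ neighbors and*
$$C\le1+\frac1\rho+\frac{2S+14}{M}.$$
*The workers form clusters of size $M$. In every round, each worker may ignore any $S$ workers of each cluster.*

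The proof is in Appendix E. For comparison, Theorem 3(a) with $S=0$ shows that every scheme with this computation load has $C\ge1+1/\rho-4/N$.

## IV. Numerical Evaluation of PAR

Table II evaluates the formulas for $N=156$, the larger cluster size used in [1], at the minimum replication $\rho=S+1$ and with $Q\to\infty$. These are computed loads, not measured running times. The two-phase column uses fractional repetition and omits the unnecessary reduce messages within a group, which gives $(2N-\rho-1)/n$.

**Table II.** Communication load for $N=156$. RAR has load $1.987$ and tolerates no straggler.

| $S$ | $r$ | Two-phase | Light PAR | Full PAR | Lower bound for all codes |
|---|---|---|---|---|---|
| 1 | $1/78$ | 1.994 | 1.987 | 1.500 | 1.487 |
| 2 | $1/52$ | 2.000 | 1.505 | 1.342 | 1.329 |
| 5 | $1/26$ | 2.020 | 1.230 | 1.198 | 1.184 |
| 12 | $1/12$ | 2.069 | 1.165 | 1.159 | 1.144 |

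The full version has $N!$ cells per batch, so its role is to establish the limit. The light version has one cell of fewer than $N$ coordinates per batch and needs one extra round. For $S=12$ it is within two percent of the lower bound.

## V. Conclusion

We have determined the bandwidth needed for exact gradient aggregation with replicated data and stragglers, over all topologies and placements. The answer is exact for linear schemes when $1/r$ is an integer. For all schemes and feasible loads with $N\ge2(S+1)$, it is tight within a factor $1+O(\log N/N)$. The replication that GC needs for stragglers also lowers the bandwidth, asymptotically by as much as if there were no stragglers when $S=o(N)$.

Three questions remain. We do not know whether the constant 4 in Theorem 2(a) can be lowered to 2 for overlapping data, which would make the formula exact for nonlinear schemes too. We have not optimized the number of rounds. We have also not bounded the condition numbers of the decoding systems over $\mathbb R$; over a finite field the computation is exact.

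## Appendix A: Pseudo-code for the PAR Scheme

```
PAR.Allocate
    place the data according to a gradient code of rank k
    for all a ≠ b: fix ℓ vectors in E(a,b), as in Lemma 2

PAR.Execute, at worker a
    compute the coded gradient z(a)
    for t = 1, ..., Q + D:
        for each b ≠ a:
            send b the inner products of ξ(b,t) with the ℓ fixed vectors
        wait for the round-t messages of any n − 1 other workers
        solve for ξ(a,t)
    output g, assembled from the gather parts of the targets
```

## Appendix B: Proof of Theorem 1

We may assume that $\mathbb F$ is infinite or as large as we need. If it is a small finite field, we treat several coordinates as one symbol of an extension field. This preserves sums, linearity and communication loads.

**Lemma 1.** *Let $A\subseteq[N]\setminus\{b\}$ with $|A|=j\le n-1$. Then*
$$\dim\Big(E_{bb}+\sum_{a\in A}E_{ab}\Big)-\dim E_{bb}\ \ge\ j\ell .\tag{4}$$

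*Proof.* By (3), the left side is a sum over $\pi\in\Pi$ of a reduce contribution and a gather contribution.

The reduce contribution is $\operatorname{rank}\{v_a:a\in A\cup\{b\}\}-1$. Adding $n-1-j$ further vectors $v_a$ raises this rank to $k$. The contribution is therefore at least $\max\{0,\,j-(n-k)\}$.

In the light version, the gather contribution is $\min\{j+1,m\}-1=\min\{j,n-k\}$. The two contributions sum to at least $j$, which proves (4).

In the full version, $\pi(b)$ is smaller than every $\pi(a)$, $a\in A$, for a fraction $1/(j+1)$ of the permutations. For these the gather contribution is $j$. For the others it is $n-1$. Its average is
$$\frac{j}{j+1}+\frac{j(n-1)}{j+1}=\frac{jn}{j+1}.$$
It remains to show that
$$\varphi(j)=\max\{0,\,j-(n-k)\}+\frac{jn}{j+1}-j\,\frac{n+k-2}{n-1}$$
is nonnegative on $[0,n-1]$. This function is concave on $[0,n-k]$ and on $[n-k,n-1]$. At the endpoints, $\varphi(0)=\varphi(n-1)=0$ and
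$$\varphi(n-k)=(n-k)(k-1)\left(\frac1{n-k+1}-\frac1{n-1}\right)\ge0,$$
since $2\le k\le n$. ∎

**Lemma 2.** *Fix $b$. One can choose $\ell$ vectors in each $E_{ab}$, $a\ne b$, so that for every set $R\subseteq[N]\setminus\{b\}$ of size $n-1$, the vectors chosen for $R$ together with $E_{bb}$ span $(\mathbb F^k\oplus\mathbb F^m)^\Pi$.*

*Proof.* We use Rado's theorem [13]: subspaces $X_1,\dots,X_q$ of a vector space contain linearly independent representatives $x_i\in X_i$ if and only if $\dim\sum_{i\in I}X_i\ge|I|$ for every $I\subseteq[q]$.

Fix $R$ and work modulo $E_{bb}$. Since $\dim E_{bb}=2|\Pi|$, equation (1) shows that the quotient has dimension $(n-1)\ell$. Take $\ell$ copies of the image of $E_{ab}$ for each $a\in R$. A subfamily that involves exactly the workers of $A\subseteq R$ has at most $|A|\ell$ members, so Lemma 1 verifies Rado's condition. Hence some choice of vectors gives a basis of the quotient.

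To serve all $R$ at once we argue as in [14]. Regard the coordinates of the chosen vectors, in fixed bases of the spaces $E_{ab}$, as variables. For each $R$, the determinant of the $(n-1)\ell$ images in the quotient is a nonzero polynomial in these variables. The product of these finitely many polynomials is nonzero, so it is nonzero at some point over a large enough field. ∎

**Correctness.** We show by induction on $t$ that a worker which finishes round $t$ knows its target $\xi_{b,t}$. Suppose that worker $a$ has finished all rounds before $t$. We check that it can evaluate every vector of $E_{ab}$ on $\xi_{b,t}$. Fix $\pi$ and put $t'=t-\pi(b)<t$.

- The inner product of $v_a$ with the reduce part is $u_b^\top\mathbf z_a[t,\pi]$, which $a$ computes locally.
- If $t'\notin[Q]$, the gather part is zero.
- If $t'\in[Q]$, the share $u_a^\top\mathbf g[t',\pi]$ is a linear combination of the reduce part of $\xi_{a,t'}$.
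- If $t'\in[Q]$ and $\pi(a)<\pi(b)$, the cell $\mathbf g[t',\pi]$ is a gather part of $\xi_{a,t'+\pi(a)}$, and $t'+\pi(a)<t$.

Thus $a$ can form all its round-$t$ messages, and $b$ can evaluate $E_{bb}$. By Lemma 2, any $n-1$ messages then determine $\xi_{b,t}$. The targets do not depend on which messages were used, so the scheme is oblivious. Worker $b$ obtains $\mathbf g[t,\pi]$ in round $t+\pi(b)\le Q+D$.

**Load.** Each worker is scheduled to send, and to receive, $(N-1)\ell(Q+D)$ symbols. Dividing by $p=Q|\Pi|m$ gives the two stated loads. ∎

## Appendix C: Proof of Theorem 2

Number the transmissions in order. Transmission $t$ carries a message $\mu_t$ of $\ell_t$ symbols from $a_t$ to $b_t$. For a point $x$, let $B_x$ be the set of nodes that do not hold $x$. It is nonempty whenever $y_x>0$. For $X\subseteq\mathcal D$, write $y(X)=\sum_{x\in X}y_x$.

### Part (a): Arbitrary schemes

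Let the $\mathbf g_x$ be independent and uniform on $\mathbb F^p$, and take logarithms to base $|\mathbb F|$. If the scheme is randomized, fix its coins so that it fails with probability at most $\varepsilon$ on these inputs. Put $p'=p$ in the zero-error case, and $p'=(1-\varepsilon)p-1$ otherwise.

For a set $B$ of nodes, let $V_B^t$ consist of all gradients held in $B$ and all messages among the first $t$ whose receiver is in $B$. Define
$$i_t(B)=I(\mathbf g;V_B^t)-I(\mathbf g;V_B^{t-1})\ge0 .$$
If $b_t\in B$, this equals $I(\mathbf g;\mu_t\mid V_B^{t-1})$. It is zero if $b_t\notin B$. It is also zero if $a_t\in B$, because $\mu_t$ is then a function of $V_B^{t-1}$.

The sum over $t$ telescopes, so for every $B$,
$$\sum_t i_t(B)\le H(\mathbf g)=p.\tag{5}$$
Suppose that $B$ is nonempty and that some point is held by no node of $B$. Then $V_B^0$ is independent of $\mathbf g$, and a node of $B$ eventually decodes $\mathbf g$. Using Fano's inequality when errors are allowed, we get
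$$\sum_t i_t(B)\ge p'.\tag{6}$$
This applies to every singleton, and to every $B_x$ with $y_x>0$.

Let
$$w_t=H\big(\mu_t\mid V_{\{b_t\}}^{t-1},\mathbf g\big)$$
be the part of message $t$ that its receiver could not predict even if it knew $\mathbf g$. Then
$$\ell_t\ \ge\ H\big(\mu_t\mid V^{t-1}_{\{b_t\}}\big)=i_t(\{b_t\})+w_t.\tag{7}$$

**Lemma 3.** *If $b_t\in B\subseteq B'$, then $i_t(B')\le i_t(B)+w_t$.*

*Proof.* Conditioning does not increase entropy, so
$$i_t(B')\le H(\mu_t\mid V_{B'}^{t-1})\le H(\mu_t\mid V_B^{t-1})=i_t(B)+H(\mu_t\mid V_B^{t-1},\mathbf g)\le i_t(B)+w_t.\qquad∎$$

A message that informs the large set $B_x$ must therefore either pay through $w_t$ or inform every set between $\{b_t\}$ and $B_x$. By (5), one such intermediate set can gain only $p$ symbols over the whole execution. We now choose a random set that is intermediate for every message with constant probability. Averaging over cuts is a familiar tool (see, e.g., [15]); here the random cut is used for the upper bound (5).

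Form $J\subseteq\mathcal D$ by including each $x$ independently with probability $1-2^{-y_x}$. Let $B_J$ be the set of nodes that hold no point of $J$. Below, $\mathbb E$ denotes the average over $J$.

**Lemma 4.** *For every $t$,*
$$\sum_xy_x\,i_t(B_x)\le w_t+4\,\mathbb E\,[\,i_t(B_J)\,].$$

*Proof.* Write $a=a_t$, $b=b_t$ and $X=\mathcal D_a\setminus\mathcal D_b$. Then $y(X)\le1$, and $i_t(B_x)=0$ for $x\notin X$. For $x\in X$ put $e_x=\max\{0,\,i_t(B_x)-w_t\}$. It follows that
$$\sum_xy_x\,i_t(B_x)\le w_t+\sum_{x\in X}y_xe_x.\tag{8}$$

The event $J\cap\mathcal D_b=\emptyset$ has probability $2^{-y(\mathcal D_b)}\ge1/2$, and it is independent of $J\cap X$. On this event, $b\in B_J\subseteq B_x$ for every $x\in J\cap X$. Lemma 3 then gives $i_t(B_J)\ge\max_{x\in J\cap X}e_x$, where an empty maximum is zero. Hence
$$\mathbb E\,[\,i_t(B_J)\,]\ge\tfrac12\,\mathbb E\Big[\max_{x\in J\cap X}e_x\Big].\tag{9}$$

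Let $X_s=\{x\in X:e_x>s\}$. Since $1-2^{-z}\ge z/2$ for $z\in[0,1]$,
$$\mathbb E\Big[\max_{x\in J\cap X}e_x\Big]=\int_0^\infty\big(1-2^{-y(X_s)}\big)\,ds\ \ge\ \frac12\int_0^\infty y(X_s)\,ds=\frac12\sum_{x\in X}y_xe_x .$$
Combining this with (8) and (9) proves the lemma. ∎

By (7) and Lemma 4,
$$T=\sum_t\ell_t\ \ge\ \sum_b\sum_ti_t(\{b\})+\sum_xy_x\sum_ti_t(B_x)-4\,\mathbb E\Big[\sum_ti_t(B_J)\Big].$$
Apply (6) to the first two terms and (5) to the third. This gives $T\ge np'+\tau p'-4p$, which is part (a).

### Part (b): Linear schemes

The argument is a dimension count in the spirit of the bound for one-way gossip [16]. Split the messages into single symbols, so that each is a linear form in the entries of the gradients.

Let $V_b^t$ now denote the space of forms known to node $b$ after $t$ symbols. Let $G$ be the $p$-dimensional space spanned by the coordinates of $\mathbf g$, and put
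$$K^t=\sum_b\,(V_b^t\cap G).$$
Every node misses some point, so $V_b^0\cap G=0$ and $K^0=0$. At the end, every node's space contains $G$.

Call symbol $t$ *useful* if it enlarges $V_{b_t}\cap G$. Call it *new* if it enlarges $K$; a new symbol is useful. Each enlargement is by one dimension. So exactly $np$ symbols are useful and exactly $p$ are new.

For each point $x$, define
$$Z_x^t=K^t+\sum_{c\in B_x}V_c^t .$$
No form in $Z_x^0$ involves $\mathbf g_x$, so $Z_x^0\cap G=0$. At the end $Z_x\supseteq G$. Thus $\dim Z_x$ grows by at least $p$. We identify the symbols that can make it grow.

- Suppose that symbol $t$ is not useful. Then $K$ is unchanged. So $Z_x$ grows by at most one dimension, and only if $a_t$ holds $x$.
- Suppose that symbol $t$ is useful. Choose $\phi\in(V_{b_t}^t\cap G)\setminus V_{b_t}^{t-1}$. Then $V_{b_t}^t=V_{b_t}^{t-1}+\langle\phi\rangle$ and $K^t=K^{t-1}+\langle\phi\rangle$, so $Z_x^t=Z_x^{t-1}+\langle\phi\rangle$. If the symbol is not new, then $\phi\in K^{t-1}\subseteq Z_x^{t-1}$. If neither $a_t$ nor $b_t$ holds $x$, then $\phi\in V_{a_t}^{t-1}+V_{b_t}^{t-1}\subseteq Z_x^{t-1}$. In both cases $Z_x$ does not grow.

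Therefore, for every $x$,
$$p\le\#\{t\text{ not useful}:x\in\mathcal D_{a_t}\}+\#\{t\text{ new}:x\in\mathcal D_{a_t}\cup\mathcal D_{b_t}\}.$$
Multiply by $y_x$ and sum over $x$. A symbol that is not useful receives total weight at most one, and a new symbol receives at most two. Hence $\tau p\le(T-np)+2p$, which is part (b). ∎

## Appendix D: Proof of Theorem 3

**Achievability.** If $k=\lceil1/r\rceil$ satisfies $k(S+1)\le N$, apply Theorem 1 to Example 1 and let $Q\to\infty$. This gives $\Psi(k)$. The condition always holds when $1/r$ is an integer.

Otherwise put $\sigma=S+1$ and $q=\lfloor N/\sigma\rfloor\ge2$. Then $\lceil1/r\rceil>q$, so $1/r>q$. We build a gradient code with load $\sigma/N\le r$ and small rank. The first step is a balanced placement with few parts.

**Lemma 5.** *If $2\sigma\le M<3\sigma$, there is a rational probability distribution on at most $7\log_2M$ subsets of $[M]$, each of size $\sigma$, under which every element is included with probability $\theta=\sigma/M$.*

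*Proof.* Write $M=\sum_{i=0}^Ic_i2^i$ with $c_i\in\{6,7\}$ for $i<I$ and $1\le c_I\le7$. To do so, while the current number is at least 8, subtract whichever of 6 and 7 has the same parity, and halve. We have $M\ge2^{I+1}$. Partition $[M]$ into $c_i$ blocks of size $2^i$ for each $i$. There are at most $7(I+1)\le7\log_2M$ blocks.

We select blocks at random, for $i=I,I-1,\dots,0$ in turn. Put $\delta_{I+1}=0$. At level $i$, round $\theta c_i-\delta_{i+1}/2^i$ up or down, without bias, to an integer $\kappa_i$. Select $\kappa_i$ of the $c_i$ blocks uniformly at random, and put
$$\delta_i=\delta_{i+1}+(\kappa_i-\theta c_i)2^i .$$
Then $\delta_i$ is $2^i$ times the rounding error, so $|\delta_i|<2^i$ and $\mathbb E[\delta_i]=0$.

The selection is possible because $0\le\kappa_i\le c_i$. For $i=I$ this is clear. For $i<I$ it follows from $|\delta_{i+1}|/2^i<2$, $\theta c_i>2$ and $(1-\theta)c_i\ge3$.

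The selected set has size $\sigma+\delta_0$. Since $|\delta_0|<1$, its size is exactly $\sigma$. Also $\mathbb E[\kappa_i]=\theta c_i$, so every block is selected with probability $\theta$.

The block indicator vectors of the possible sets lie in an affine hyperplane. By Carathéodory's theorem, their mean is a convex combination of affinely independent ones, whose number is at most the number of blocks. The weights are the unique solution of a rational linear system, so they are rational. ∎

Form $q-2$ disjoint groups of $\sigma$ workers, and give each group its own part of the data, of relative size $\sigma/N$. The remaining $M=N-(q-2)\sigma$ workers satisfy the hypothesis of Lemma 5. Give each set of that lemma, with probability $\lambda$, a part of relative size $\lambda M/N$. Every worker now has load $\sigma/N$. The parts have holder sets $H_1,\dots,H_K$ of size $\sigma$, where
$$K\le q-2+7\log_2N\le1/r+7\log_2N.$$

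We encode these parts with the standard polynomial construction (see [4]). Choose distinct field elements $\alpha_1,\dots,\alpha_N$, and let
$$P_j(X)=\prod_{a\notin H_j}(X-\alpha_a).$$
This polynomial is monic of degree $n-1$. Worker $a$ combines the gradients of the parts with coefficients $P_j(\alpha_a)$, which are nonzero exactly when $a\in H_j$.

The $N\times K$ matrix of these coefficients is an $N\times n$ Vandermonde matrix times the $n\times K$ matrix of coefficients of the $P_j$. So any $n$ of its rows span the row space of the latter matrix. That space contains the all-ones row, given by the leading coefficients. No worker's row is zero, because every worker holds some part.

A basis of the row space therefore gives a gradient code of some rank $k\le K$. We have $k\ge2$, since otherwise every worker would hold all the data. Theorem 1 and the monotonicity of $\Psi$ prove part (b).

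**Optimality.** Consider a scheme with communication load $C$, and fix a set $F$ of $S$ stragglers. Let $d_0\le rd<d$ be the number of points held by all $n$ remaining workers. Give these points weight zero, and give every other point weight $1/(r(d-d_0))$. A remaining worker holds at most $rd-d_0\le r(d-d_0)$ points of positive weight. So this is a packing, with $\tau=1/r$.

By Theorem 2, the transmissions among the remaining workers contain at least $(n+1/r-c)p$ symbols. Here $c=4$ in general and $c=2$ for linear schemes.

Now choose $F$ uniformly at random. The schedule contains at most $NCp$ symbols, and each transmission avoids $F$ with probability $n(n-1)/(N(N-1))$. Hence
$$NC\cdot\frac{n(n-1)}{N(N-1)}\ \ge\ n+\frac1r-c ,$$
that is, $C\ge\Psi(1/r+2-c)$. This is part (a).

Finally, let $k=1/r\ge2$ be an integer. Parts (a) and (b) give $C^*_{\rm lin}=\Psi(k)$, and
$$\frac{\Psi(k-2)}{\Psi(k)}=1-\frac2{n+k-2}\ge1-\frac2n .\qquad∎$$

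## Appendix E: Proof of Theorem 4

Put $\nu=M-S$. Arrange the $N/M$ clusters as the nodes of a binary tree of depth $h\le\log_2(N/M)$. Divide the data equally among the clusters, and use the rank-$k$ code of Example 1 inside each. The computation load is $M/(Nk)=\rho/N$.

Label the workers of each cluster by $[M]$. We use the full version of PAR with $(M,\nu)$ in place of $(N,n)$, except that a cell is now a $\nu\times\nu$ matrix $Y$.

- A cluster at even depth treats the columns of $Y$ as $\nu$ ordinary cells, so the share of its worker $b$ is $u_b^\top Y$.
- A cluster at odd depth uses the rows, so the share of its worker $b$ is $Yu_b$.

**Passing shares between clusters.** We use the exchange familiar from product-matrix regenerating codes [17]. Suppose that the workers of an even cluster hold their shares of $Y$. Its worker $a$ sends the single symbol $u_a^\top Yu_b$ to worker $b$ of an adjacent cluster. Any $\nu$ of these $M$ symbols determine $Yu_b$, which is the share of $b$. From an odd cluster, worker $a$ sends $u_b^\top Yu_a$, and any $\nu$ such symbols determine $u_b^\top Y$. In both directions the receiver may ignore $S$ senders.

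**The scheme.** Each cluster runs $\nu$ parallel copies of PAR, one for each column or row. The reduce parts in (2) refer to the cluster's own vectors $\mathbf f_i$. The gather parts are replaced by the delayed cells $\mathbf g[t-2h-\pi(b),\pi]$ of the global gradient. Batch $t$ is processed as follows.

1. In round $t$, the reduce part gives each worker its shares of its cluster's sum.
2. In rounds $t+1,\dots,t+h$, shares of subtree sums move up the tree, one level per round. Each worker adds the shares received from child clusters to its own.
3. In rounds $t+h+1,\dots,t+2h$, shares of $\mathbf g[t,\pi]$ move down from the root.
4. In round $t+2h+\pi(b)$, worker $b$ of each cluster decodes $\mathbf g[t,\pi]$ as a gather part.

Every worker has its share of a cell before any worker has to gather that cell. So each sender can still evaluate the space (3) on the receiver's target. Lemma 2 concerns only these spaces, and it applies unchanged. By induction on the rounds, every worker decodes correctly while ignoring any $S$ workers of each cluster.

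**Load.** A worker communicates only with its own cluster and at most three adjacent ones, so it has fewer than $4M$ neighbors. For each cell of $\nu^2$ coordinates, it sends at most $3M$ symbols to other clusters and receives at most $3M$ from them. As $Q\to\infty$, the communication load therefore tends to at most
$$\frac{M-1}{\nu-1}\left(1+\frac{k-2}{\nu}\right)+\frac{3M}{\nu^2}.$$
We have $\nu-1\ge M-\rho\ge M/2$ and $(k-2)\rho\le\nu$. Since $S<\rho$, the limit is at most
$$\left(1+\frac{2S}{M}\right)\left(1+\frac1\rho\right)+\frac{12}{M}\ <\ 1+\frac1\rho+\frac{2S+14}{M}.$$
The inequality is strict, so a sufficiently large finite $Q$ gives the stated bound. ∎
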